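\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathcal{C}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\inte}{\operatorname{int}}

\begin{document}

\title{A counting proof of the existence of equilibrium for generalized games in choice form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent Abstract. We pursue two goals. The first is to prove Patriche's existence theorem for generalized games in choice form from first principles, by one parity count and one distance estimate. No selection, fixed point or intersection theorem is quoted, local convexity is not needed, and the equilibrium obtained is always strong. The second is to recover the consequences of the theorem for abstract economies, and to apply them to systems of vector quasi-equilibrium problems.

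\section{Introduction and Preliminaries}

Games in choice form describe players by what they are willing to choose, without reference to utilities or preferences. They are due to Stefanescu, Ferrara and Stefanescu \cite{sfs}, and constraints were added by Ferrara and Stefanescu \cite{fs}. Patriche \cite{pat} gave each player a second constraint, as in the economies of Kim and Tan \cite{kt}. Her basic existence result is \cite[Theorem 1]{pat}, and our purpose is to simplify its proof.

The proof in \cite{pat} modifies each choice correspondence where it is empty, takes a continuous selection by the lemma of Yannelis and Prabhakar \cite{yp}, and applies Tychonoff's fixed point theorem. For games without constraints, \cite[Theorems 4 and 5]{pat0} apply instead a fixed point theorem of Fan--Browder type \cite{br}. We shall see that the hypotheses rule out empty choice sets. The result therefore also follows from the theorem on sets with convex sections, due to Fan \cite{fan} for finitely many sets and to Ma \cite{ma} in general. In each of these arguments the difficulty lies in the theorem quoted. Written out in the usual way, they require fine triangulations, Sperner's lemma and a passage to the limit. This gives the Knaster--Kuratowski--Mazurkiewicz lemma or Brouwer's theorem, and the latter must still be combined with a partition of unity.

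We replace this chain by a count on the lattice $\mathbb{Z}_+^m$, whose points serve as weights on $m$ strategy profiles. The count produces arbitrarily large weight vectors of a certain kind, and every sufficiently large one gives an exact equilibrium.

The counting technique is classical. Our ``rooms'' are the lattice simplices used by Kuhn \cite{kuhn}. Linking rooms of different dimensions goes back to Cohen \cite{cohen}, and our way of linking them is that of the variable dimension algorithm of van der Laan and Talman \cite{lt}, the closest earlier work. Labellings without boundary conditions are treated in \cite{freund,lth}. Related elementary proofs of Brouwer's theorem are given by Takeuchi and Suzuki \cite{ts}, who use lattice chains and induction on the dimension, and by Petri and Voorneveld \cite{pv}. Our simplification is to count on the whole orthant and to use homogeneity. The origin is then the only exceptional room, so there is no boundary condition, no induction and no sequence of grids.

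\medskip

We now fix notation and state the two lemmas on which the proof rests. We write $[m]=\{1,\dots,m\}$ and $\mathbb{Z}_+=\{0,1,2,\dots\}$. In $\mathbb{R}^m$, the unit vectors are $e_1,\dots,e_m$, the order is coordinatewise, $\|\cdot\|$ is the maximum norm, and $\supp t=\{k:t_k\neq0\}$. The convex hull is denoted by $\co$. For a correspondence $T$, we write $\Gr T$ for its graph and $\overline{T}$ for the correspondence whose graph is the closure of $\Gr T$. The \emph{lower sections} of $T$ are the sets $T^{-1}(y)=\{x:y\in T(x)\}$. Subsets of strategy spaces are open or closed in the relative topology.

\begin{lemma}\label{count}
For every labelling $\ell:\mathbb{Z}_+^m\to[m]$, infinitely many $t\in\mathbb{Z}_+^m$ have the following property: each $k\in\supp t$ is the label of some $v\in\mathbb{Z}_+^m$ with $\|t-v\|\le1$.
\end{lemma}

The second lemma is the finite form of the Fan--Browder theorem. We shall obtain it from the first in a few lines.

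\begin{lemma}\label{cover}
Let $Z$ be a convex set in a topological vector space, let $U_1,\dots,U_m$ be an open cover of $Z$, and let $a^1,\dots,a^m\in Z$. Then some $z\in Z$ satisfies $z\in\co\{a^k:z\in U_k\}$.
\end{lemma}

Section 2 states the equilibrium theorems, Section 3 applies them to quasi-equilibrium problems, and Section 4 concludes. The proofs, including those of both lemmas, form the Appendix.

\section{Equilibrium results}

Let $N$ be a nonempty set of players, finite or infinite. Player $i$ has a strategy set $X_i$ and constraint correspondences $A_i,F_i:X_{-i}\to2^{X_i}$, where $X_{-i}=\prod_{j\ne i}X_j$. Their graphs are regarded as subsets of $X=\prod_{i\in N}X_i$. The following notions are those of \cite{pat}.

\begin{definition}
The family $(X_i,A_i,F_i,\C_i)_{i\in N}$ is a \emph{generalized game in choice form} if each $\C_i$ is a nonempty subset of $\Gr A_i\times\Gr F_i$.
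\end{definition}

Put $Z_i=X_i\times X_i$ and identify $X\times X$ with $Z=\prod_{i\in N}Z_i$. Thus $z=(x,y)$, $z_i=(x_i,y_i)$ and $z_{-i}=(x_{-i},y_{-i})\in Z_{-i}$. A set $S_i\subseteq Z$ attached to player $i$ has the \emph{upper} and \emph{lower sections}
\[
S_i(z_{-i})=\{z_i:(z_{-i},z_i)\in S_i\},\qquad
S_i^{-1}(z_i)=\{z_{-i}:(z_{-i},z_i)\in S_i\}.
\]
Player $i$ has a feasible choice on the set
\[
W_i=\{z_{-i}\in Z_{-i}:(A_i(x_{-i})\times F_i(y_{-i}))\cap\C_i(z_{-i})\ne\emptyset\}.
\]

\begin{definition}
A point $z^*\in Z$ is an \emph{equilibrium in choice} if $z^*\in\C_i$ for every $i$ with $z^*_{-i}\in W_i$. It is a \emph{strong equilibrium in choice} if $z^*\in\C_i$ for every $i\in N$.
\end{definition}

The main result is \cite[Theorem 1]{pat}, with local convexity removed and the conclusion strengthened. The standing assumption (A) of that paper is not needed.

\begin{theorem}\label{main}
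Suppose that a generalized game in choice form satisfies, for every $i\in N$:
\begin{itemize}
\item[a)] $X_i$ is a nonempty compact convex subset of a Hausdorff topological vector space;
\item[b)] $W_i$ is nonempty and closed;
\item[c)] all lower sections of $\C_i$ are open;
\item[d)] all upper sections of $\C_i$ are convex, possibly empty.
\end{itemize}
Then the game has a strong equilibrium in choice, and in particular an equilibrium in choice.
\end{theorem}

\begin{remark}
The case $W_i=Z_{-i}$ gives \cite[Theorem 2]{pat}. The first step of the proof shows that no other case occurs.
\end{remark}

\begin{remark}
Any proof must contain an ingredient as strong as Brouwer's theorem. Indeed, let $g$ be a continuous self-map of a nonempty compact convex set $K\subset\mathbb{R}^n$. Take two players with $X_i=K$ and $A_i\equiv F_i\equiv K$, and define $\C_1$ and $\C_2$ by $\|x_1-g(x_2)\|<\varepsilon$ and $\|x_2-x_1\|<\varepsilon$. An equilibrium has $\|x_2-g(x_2)\|<2\varepsilon$, so $g$ has a fixed point by compactness. In our proof that ingredient is Lemma \ref{count}, which we prove in full.
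\end{remark}

In a \emph{generalized abstract economy} $(X_i,A_i,F_i,P_i)_{i\in N}$, the sets $\C_i$ are replaced by preference correspondences $P_i:X\times X\to2^{X_i}$. The choices $B_i=A_i$ and $B_i=\overline{A}_i$ below give Theorems 3 and 4 of \cite{pat}.

\begin{theorem}\label{econ}
In a generalized abstract economy, let $B_i$ be $A_i$ or $\overline{A}_i$, and put $S_i=\{(x,y):B_i(x_{-i})\cap P_i(x,y)=\emptyset\}$. Suppose that, for every $i\in N$:
\begin{itemize}
\item[a)] $X_i$ is a nonempty compact convex subset of a Hausdorff topological vector space;
\item[b)] $A_i$ and $F_i$ have convex values and open lower sections;
\item[c)] each upper section $S_i(z_{-i})$ is convex and meets $A_i(x_{-i})\times F_i(y_{-i})$;
\item[d)] all lower sections of $S_i$ are open.
\end{itemize}
Then some $(x^*,y^*)$ satisfies $x_i^*\in A_i(x^*_{-i})$, $y_i^*\in F_i(y^*_{-i})$ and $A_i(x^*_{-i})\cap P_i(x^*,y^*)=\emptyset$ for all $i\in N$.
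\end{theorem}

\begin{remark}
The remaining result on economies, \cite[Theorem 5]{pat}, is not derived from the main theorem, and it fails as printed. Let $X_i=[0,1]$, $A_i\equiv\{0\}$ and $F_i\equiv[0,1]$. Let $P_i(x,y)$ be $[0,1]$ if $x_i<1$, and empty if $x_i=1$. The constraints are constant, closed and convex, and $P_i$ has an open graph. The set of $(x_i,y_i)$ with $A_i(x_{-i})\cap P_i(x,y)=\emptyset$ is $\{1\}\times[0,1]$, which is nonempty and convex. So the hypotheses of that theorem hold, but an equilibrium would need both $x_i^*=0$ and $x_i^*=1$.
\end{remark}

\section{Systems of vector quasi-equilibrium problems}

For $i\in N$, let $Y_i$ be a topological vector space, let $f_i:X\times X\times X_i\to2^{Y_i}$, and let $Q_i:X_{-i}\to2^{Y_i}$ have cones as values. The four systems of \cite{pat} correspond to four relations between $f=f_i(x,y,u_i)$ and $Q=Q_i(x_{-i})$:
\[
f\subseteq Q,\qquad f\cap Q\ne\emptyset,\qquad f\cap(-\inte Q)=\emptyset,\qquad f\nsubseteq\inte Q.
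\]
Fix one of them. A \emph{solution} is a pair $(x,y)$ such that, for every $i$, we have $x_i\in\overline{A}_i(x_{-i})$ and $y_i\in\overline{F}_i(y_{-i})$, and the relation holds for all $u_i\in A_i(x_{-i})$.

\begin{theorem}\label{vec}
Let $B_i$ be $A_i$ or $\overline{A}_i$, and let $S_i$ be the set of $(x,y)$ at which the relation holds for all $u_i\in B_i(x_{-i})$. If conditions a)--d) of Theorem \ref{econ} hold, then the system has a solution.
\end{theorem}

In \cite{pat}, conditions of this kind are approached through semicontinuity and cone convexity of the $f_i$. That step is separate from the main theorem, and we do not re-examine it.

\section{Concluding remarks}

Connectedness shows that every player always has a choice, and compactness reduces these choices to finitely many profiles. When $N$ is finite, a parity count then shows that an average of these profiles with integer weights is an exact equilibrium. When $N$ is infinite, one further use of compactness suffices. Nothing is assumed beyond elementary general topology.

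\section{Appendix}

\begin{proof}[Proof of Lemma \ref{count}]
Let $J\subseteq[m]$. A \emph{room of type $J$} is a chain $R=\{v^0<\dots<v^{|J|}\}$ in $\mathbb{Z}_+^m$ such that
\begin{itemize}
\item its points have support in $J$;
\item its steps $v^h-v^{h-1}$ are the vectors $e_j$, $j\in J$, in some order;
\item $\ell(R)\supseteq J$.
\end{itemize}
The greatest point of a room has the property in the lemma, and each point lies in only finitely many rooms. So it suffices to show that there are infinitely many rooms. A \emph{door} of a room $R$ of type $J$ is a nonempty set $D\subseteq R$ whose labels are distinct and include all of $J$.

\smallskip
\emph{The room $\{0\}$ has one door, and every other room has two.} The first assertion is clear, and $\{0\}$ is the only room of type $\emptyset$. In any other room, the $|J|+1$ points carry the labels of $J$ and one further label. If this repeats a label of $J$, we omit either of the two points that carry it. If it lies outside $J$, we omit or keep the point that carries it.

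\smallskip
\emph{Every door is a door of exactly two rooms.} Let $D$ be a door and put $K=\ell(D)$, so that $|D|=|K|$. We must count the rooms that contain $D$ and have type contained in $K$. For these, the condition on labels is automatic. Since one such room exists, $D$ is a chain with support in $K$, and its least and greatest points $u,w$ satisfy $w-u=\sum_{j\in I}e_j$ for some $I\subseteq K$. The type of any room containing $D$ includes $I$. As $D$ has $|K|-1$ steps, $|I|\ge|K|-1$. This leaves two cases.
\begin{itemize}
\item $I=K$. One step of $D$ is a sum of two distinct unit vectors, and the others are unit vectors. The two rooms arise by splitting that step in either order.
\item $I=K\setminus\{k\}$. All steps of $D$ are unit vectors, so the only candidates are $D\cup\{w+e_k\}$, $D\cup\{u-e_k\}$ and $D$. The first is always a room. The second is a room exactly when $u_k>0$, and the third exactly when $u_k=0$.
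\end{itemize}

If the number $r$ of rooms were finite, the number of pairs consisting of a room and one of its doors would equal $2r-1$ and would also be even. Hence there are infinitely many rooms.
\end{proof}

\begin{proof}[Proof of Lemma \ref{cover}]
For $t\in\mathbb{R}^m_+\setminus\{0\}$, put $p(t)=\sum_kt_ka^k/\sum_kt_k\in Z$. The sets $V_k=p^{-1}(U_k)$ are open in $\mathbb{R}^m_+$ and invariant under positive scaling, and their union is $\mathbb{R}^m_+\setminus\{0\}$. Let $d_k(t)$ be the distance from $t$ to $\mathbb{R}^m_+\setminus V_k$. On $\mathbb{R}^m_+$, the function $\max_kd_k$ is continuous, positively homogeneous and positive away from $0$. Hence $\max_kd_k(t)\ge c\|t\|$ for some $c>0$.

Label each $v\in\mathbb{Z}_+^m$ by an index $k$ that maximizes $d_k(v)$, and take $t$ as in Lemma \ref{count} with $\|t\|>1+1/c$. Each $k\in\supp t$ is the label of some $v$ with $\|t-v\|\le1$. Then
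\[
d_k(v)\ge c\|v\|>1\ge\|t-v\|,
\]
so $t\in V_k$. Thus $z=p(t)$ lies in $U_k$ for every $k\in\supp t$, and it is a convex combination of the corresponding points $a^k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Definition 1, $\C_i(z_{-i})\subseteq A_i(x_{-i})\times F_i(y_{-i})$. So $W_i$ is the union of the lower sections of $\C_i$, and it is open by c). It is also closed and nonempty, and the convex set $Z_{-i}$ is connected. Hence $W_i=Z_{-i}$, that is, no upper section of $\C_i$ is empty.

\smallskip
\emph{Finite $N$.} The open sets
\[
U(a)=\{z\in Z:a_i\in\C_i(z_{-i})\text{ for all }i\in N\},\qquad a\in Z,
\]
now cover the compact set $Z$. Choose a finite subcover $U(a^1),\dots,U(a^m)$. Lemma \ref{cover} gives $z^*\in\co\{a^k:z^*\in U(a^k)\}$. Each $z_i^*$ is then a convex combination of points of $\C_i(z^*_{-i})$, so $z^*\in\C_i$ by d).

\smallskip
\emph{Infinite $N$.} Fix $i$. The open sets $\{z:b\in\C_i(z_{-i})\}$, $b\in Z_i$, cover $Z$, which is compact Hausdorff and hence regular. So there are finitely many closed sets $H_{i,h}$ whose interiors cover $Z$, and points $b_{i,h}\in Z_i$, such that $b_{i,h}\in\C_i(z_{-i})$ for all $z\in H_{i,h}$. Put
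\[
G_i=\bigl\{z\in Z:z_i\in\co\{b_{i,h}:z\in H_{i,h}\}\bigr\}.
\]
By d), $G_i\subseteq\C_i$. Moreover, $G_i$ is closed: it is the finite union, over nonempty sets $L$ of indices, of the closed sets $\{z\in\bigcap_{h\in L}H_{i,h}:z_i\in\co\{b_{i,h}:h\in L\}\}$.

Let $M\subset N$ be finite and nonempty. The finitely many sets $\bigcap_{i\in M}\inte H_{i,h_i}$ cover $Z$. To each of them attach a point of $Z$ whose $i$-th coordinate is $b_{i,h_i}$ for all $i\in M$. Lemma \ref{cover} then gives a point of $\bigcap_{i\in M}G_i$. By compactness, $\bigcap_{i\in N}G_i$ is nonempty, and its points are strong equilibria in choice.
\end{proof}

\begin{proof}[Proof of Theorem \ref{econ}]
We use the auxiliary game of \cite{pat}, with $\C_i=S_i\cap(\Gr A_i\times\Gr F_i)$. Its upper sections $S_i(z_{-i})\cap(A_i(x_{-i})\times F_i(y_{-i}))$ are nonempty and convex, so $W_i=Z_{-i}$. Its lower sections $S_i^{-1}(z_i)\cap(A_i^{-1}(x_i)\times F_i^{-1}(y_i))$ are open. Theorem \ref{main} gives a point of $\bigcap_i\C_i$, which has the stated properties because $A_i(x_{-i})\subseteq B_i(x_{-i})$.
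\end{proof}

\begin{proof}[Proof of Theorem \ref{vec}]
Apply Theorem \ref{econ}, taking $P_i(x,y)$ to be the set of $u_i\in X_i$ for which the relation fails.
\end{proof}

\end{document}
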